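# A Short Proof and a Correction of a Projection Convergence Theorem without Monotonicity in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Arunchai, Plubtieng and Seangwattana proposed a projection algorithm for the common solutions of a nonmonotone Lipschitz variational inequality, a nonexpansive fixed point problem and a monotone inclusion. Their main theorem asserts strong convergence to the common solution nearest to the starting point. A one-dimensional example shows that this theorem is false as stated, so it cannot be proved at its stated strength. We give a short proof of a corrected theorem under the same control conditions. If some common solution solves the dual variational inequality, the iterates converge strongly to a common solution. They converge to the nearest one whenever that point solves the dual problem. For a given Lipschitz mapping with a solvable dual problem, we also show that the original assertion holds for all choices of the remaining data exactly when the primal and dual solution sets coincide.

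**MSC:** 47H10; 47J20; 47J25

**Keywords:** fixed points; Hilbert spaces; nonmonotone variational inequalities; dual solutions; strong convergence; projection methods

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and write $F(S)$ for the fixed point set of a mapping $S:C\to C$. A continuous mapping $A:C\to H$ determines a variational inequality and its dual, with solution sets

$$SOL(C,A)=\{p\in C:\langle Ap,\xi-p\rangle\ge0\ \ \forall \xi\in C\},$$

$$SOL_D(C,A)=\{p\in C:\langle A\xi,\xi-p\rangle\ge0\ \ \forall \xi\in C\}.$$

Testing the dual inequality at $p+t(\xi-p)$, dividing by $t$ and letting $t\downarrow0$ gives $SOL_D(C,A)\subset SOL(C,A)$. Equality holds for pseudomonotone $A$, but not in general. Given also $B:C\to H$ and $M:H\rightrightarrows H$, put

$$\Theta=SOL(C,A)\cap F(S)\cap(B+M)^{-1}(0),\qquad \Omega=\Theta\cap SOL_D(C,A).$$

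For monotone $A$, Nadezhkina and Takahashi [1] combined Korpelevich's extragradient method [2] with hybrid projections to find a point of $SOL(C,A)\cap F(S)$. Gu and Lu [3] treated the three-fold intersection $\Theta$. For a single variational inequality, Ye and He [4] replaced monotonicity by the condition $SOL_D(C,A)\ne\emptyset$. Further projection methods without monotonicity appear in [5–7].

Arunchai, Plubtieng and Seangwattana [8] merged the methods of [3] and [4]. Their Theorem 3.1 makes the following assertion about Algorithm 1, under the standing assumptions of Section 3.

> $(\ast)$ If $SOL_D(C,A)\neq\emptyset$ and $\Theta\ne\emptyset$, then the algorithm generates a sequence that converges strongly to $P_\Theta x_1$.

**Assertion $(\ast)$ is false.** In Example 3.3, $\Theta=\{0\}$ and every iterate equals $7$. The proof in [8] discards the term $\langle Az_k-Ap,p-z_k\rangle$ in its estimate (3.3), as if $A$ were monotone. It also takes $\Theta$ to be convex and to lie in the half-spaces generated by the algorithm. Both properties can fail.

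We prove convergence to a point of $\Theta$ when the two sets in $(\ast)$ intersect. We obtain the full conclusion of $(\ast)$ when $P_\Theta x_1$ is a dual solution (Theorem 3.1). Theorem 3.5 shows that no weaker condition on $C$, $A$ and the predicted limit would suffice.

The proof adds three inequalities, one for each resolvent or projection in the inner step. The sum telescopes and controls all residuals at once. The iterates form a Cauchy sequence, so their limit is identified by continuity. This removes the weak cluster points, the demiclosedness principle, Opial's condition, the half-space error bound, the line search case analysis and the separate proof that $Bx_n\to Bp$, all of which are used in [8].

The individual ingredients are known. The shrinking projection method is due to Takahashi, Takeuchi and Kubota [9]. Kimura and Takahashi [10] deduced strong convergence from the nesting of the sets before identifying the limit. Bauschke, Chen and Wang [11] also dispense with demiclosedness, and the elementary Cauchy argument used below appears, for example, in [12]. The three inequalities are the usual forward–backward and extragradient inequalities. It is known that the latter need only a dual solution; see, for example, [13]. Our contribution is their combination into one estimate for this algorithm, the counterexamples, and the exact criterion.

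## 2. Preliminaries

A mapping $B:C\to H$ is *$\beta$-inverse strongly monotone*, where $\beta>0$, if

$$\langle Bx-By,x-y\rangle\ge\beta\|Bx-By\|^2\qquad(x,y\in C).$$

Such a mapping is $1/\beta$-Lipschitz. We use the identity

$$2\langle x-y,y-z\rangle=\|x-z\|^2-\|x-y\|^2-\|y-z\|^2 \tag{2.1}$$

and two textbook facts.

**Lemma 2.1** ([14]). *Let $K\subset H$ be nonempty, closed and convex. For $x\in H$ and $\xi\in K$, the metric projection satisfies $\langle x-P_Kx,P_Kx-\xi\rangle\ge0$. Equivalently,*

$$\|x-P_Kx\|^2+\|P_Kx-\xi\|^2\le\|x-\xi\|^2.$$

**Lemma 2.2** ([14]). *Let $M:H\rightrightarrows H$ be maximal monotone. Its graph is norm closed, and for $s>0$ the resolvent $J_s=(I+sM)^{-1}$ is a single-valued mapping from $H$ into the domain $D(M)$.*

In the examples and special cases, $M$ is often the normal cone operator $N_C$. It is maximal monotone, its domain is $C$, and its resolvent is $P_C$ [14].

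## 3. Main results

Our standing assumptions are those of [8]. The mapping $A:C\to H$ is $\alpha$-Lipschitz, $S:C\to C$ is nonexpansive, $B:C\to H$ is $\beta$-inverse strongly monotone, and $M$ is maximal monotone with $D(M)\subset C$. The parameters satisfy $\sigma,\lambda\in(0,1)$ and

(A) $0<a\le\rho_n\le b<1/\alpha$,

(B) $0<c\le s_n\le d<2\beta$,

(C) $0\le\alpha_n\le e<1$.

**Algorithm 1.** Take $x_1\in C$ and $K_1=C$. For $n\ge1$, proceed as follows.

*Step 1.* Put $v_n=J_{s_n}(x_n-s_nBx_n)$ and $z_n=P_C(v_n-\rho_nAv_n)$.

*Step 2.* Put $\gamma_n=x_n-z_n$.

*Step 3.* Put $u_n=x_n-\lambda^{m}\gamma_n$, where $m\ge0$ is the least integer with

$$\langle Ax_n-A(x_n-\lambda^m\gamma_n),\gamma_n\rangle\le\sigma\|\gamma_n\|^2.$$

*Step 4.* Put $w_n=P_C(v_n-\rho_nAz_n)$ and $y_n=\alpha_nx_n+(1-\alpha_n)Sw_n$.

*Step 5.* Put $H_n=\{\xi\in H:\langle Au_n,\xi-u_n\rangle\le0\}$ and

$$K_{n+1}=\{\xi\in K_n\cap H_n:\|y_n-\xi\|\le\|x_n-\xi\|\},\qquad x_{n+1}=P_{K_{n+1}}x_1.$$

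The test in Step 3 holds once $\alpha\lambda^m\le\sigma$. Hence $u_n$ exists and lies in the segment $[x_n,z_n]\subset C$. Each $K_n$ is closed and convex, because the norm inequality in Step 5 becomes affine in $\xi$ after squaring.

This is Algorithm 1 of [8] with three conventions, none of which affects the failure of $(\ast)$.

- We read the undefined symbol $\lambda_m$ in [8] as $\lambda^m$.
- The printed Step 5 also intersects with $H_{n+1}$, which depends on the point $x_{n+1}$ being defined. We use only $H_1,\dots,H_n$. Remark 3.2 covers the literal version.
- We do not stop when $\gamma_n=0$. That test does not certify a solution: for $A=B=0$ and $M=N_C$, it is met at $n=1$ whatever $S$ is. Runs that never meet the test are unchanged.

**Theorem 3.1.** *Under the standing assumptions, suppose that $\Omega\ne\emptyset$. Then Algorithm 1 is well defined, and $\{x_n\}$ converges strongly to a point $q\in\Theta$ such that*

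$$\|x_1-q\|^2+\|q-p\|^2\le\|x_1-p\|^2\qquad\text{for all }p\in\Omega. \tag{3.1}$$

*If a point of $\Theta$ nearest to $x_1$ belongs to $SOL_D(C,A)$, then $q$ is that point. If $\Theta\subset SOL_D(C,A)$, then the nearest point $P_\Theta x_1$ exists, is unique, and equals $q$.*

*Proof.* **The estimate.** Fix $p\in\Omega$, suppose that $x_n\in C$ has been constructed, and drop the index $n$. We have $(x-v)/s-Bx\in Mv$ and $-Bp\in Mp$. With $t=\|Bx-Bp\|$, the assumptions on $M$ and $B$ give

$$\langle x-v,v-p\rangle\ge s\langle Bx-Bp,v-p\rangle\ge s\big(\beta t^2-t\|x-v\|\big)\ge-\frac{s}{4\beta}\|x-v\|^2. \tag{3.2}$$

Lemma 2.1 and the dual inequality $\langle Az,z-p\rangle\ge0$ give

$$\langle v-z,z-\xi\rangle\ge\rho\langle Av,z-\xi\rangle\qquad(\xi\in C), \tag{3.3}$$

$$\langle v-w,w-p\rangle\ge\rho\langle Az,w-p\rangle\ge\rho\langle Az,w-z\rangle. \tag{3.4}$$

Put $R=\|x-v\|^2+\|v-z\|^2+\|z-w\|^2$ and $\theta=\max\{d/(2\beta),\,b\alpha\}<1$. Add (3.2)–(3.4) with $\xi=w$ and multiply by $2$. By (2.1), the left side telescopes:

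$$\|x-p\|^2-\|w-p\|^2-R\ \ge\ -\frac{s}{2\beta}\|x-v\|^2+2\rho\langle Av-Az,z-w\rangle\ \ge\ -\theta R.$$

The last step uses $2|\langle Av-Az,z-w\rangle|\le\alpha(\|v-z\|^2+\|z-w\|^2)$. Since $\|Sw-p\|\le\|w-p\|$, we obtain

$$(1-\theta)R_n\le\|x_n-p\|^2-\|Sw_n-p\|^2. \tag{3.5}$$

**Convergence.** By (3.5) and convexity of the norm, $\|y_n-p\|\le\|x_n-p\|$. Also $p\in H_n$, because $p$ is a dual solution and $u_n\in C$. By induction $p\in K_n$ for every $n$, so the algorithm is well defined. Lemma 2.1 yields

$$\|x_1-x_n\|^2+\|x_n-\xi\|^2\le\|x_1-\xi\|^2\qquad(\xi\in K_n). \tag{3.6}$$

Taking $\xi=p$ shows that $\|x_1-x_n\|^2$ is bounded. Taking $\xi=x_k$ with $k\ge n$ shows that it is nondecreasing, hence convergent, and then that $\{x_n\}$ is Cauchy. The limit $q$ lies in every $K_n$. Letting $n\to\infty$ in (3.6) with $\xi=p$ gives (3.1).

**The limit.** Since $q\in K_{n+1}$,

$$(1-e)\|Sw_n-x_n\|\le\|y_n-x_n\|\le2\|x_n-q\|\to0.$$

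Thus $Sw_n\to q$. Now (3.5) gives $R_n\to0$, so $v_n,z_n,w_n\to q$. It follows that $Sq=q$. Dividing (3.3) by $\rho_n\ge a$ and passing to the limit gives $\langle Aq,\xi-q\rangle\ge0$ for all $\xi\in C$. Since $s_n\ge c$ and the graph of $M$ is closed, the inclusion $(x_n-v_n)/s_n-Bx_n\in Mv_n$ gives $-Bq\in Mq$. Hence $q\in\Theta$.

By (3.1), every point of $\Omega$ other than $q$ is strictly farther from $x_1$ than $q$ is. This proves the last two assertions. ∎

**Remark 3.2.** The proof uses only that the sets $H_n$ are closed, convex and contain $\Omega$. The theorem therefore remains true if Steps 2 and 3 and the sets $H_n$ are deleted. Its conclusions also hold for every sequence satisfying the literal Step 5 of [8]. For such a sequence, apply (3.6) to the sets $K_n\cap H_n$, $n\ge2$, which again decrease and contain $\Omega$.

We next show that the hypothesis $\Omega\neq\emptyset$ cannot be replaced by the hypotheses of $(\ast)$.

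**Example 3.3.** Let $H=\mathbb R$, $C=[0,8]$, $Ax=-x$, $S=B=I$ and $M=N_C$, so that $\alpha=\beta=1$. Then

$$SOL(C,A)=\{0,8\},\qquad SOL_D(C,A)=\{8\},\qquad \Theta=(B+M)^{-1}(0)=\{0\}.$$

Choose $\rho_n=\alpha_n=1/2$, $s_n=3/7$, any $\sigma,\lambda\in(0,1)$, and $x_1=7$. All hypotheses of $(\ast)$ hold. If $x_n=7$, then $v_n=4$, $z_n=6$ and $\gamma_n=1$. For $m=0$ the test in Step 3 reads $-1\le\sigma$, so

$$u_n=6,\qquad w_n=y_n=7,\qquad H_n=[6,\infty).$$

By induction, $K_{n+1}=[6,8]$ and $x_{n+1}=7$ for all $n$. But $P_\Theta x_1=0$, and $7$ solves neither the variational inequality nor the inclusion.

The stopping test of [8] is never met. All the $H_n$ coincide, so the sequence also satisfies the literal Step 5 of [8].

Even when $\Omega\ne\emptyset$, the limit need not be the nearest common solution.

**Example 3.4.** In Example 3.3, take instead $B=0$ and $x_1=1$. Then $\Theta=\{0,8\}$, $\Omega=\{8\}$ and $u_1=z_1=3/2$, so $H_1=[3/2,\infty)$. By Theorem 3.1, the iterates converge to a point of $\Theta\cap H_1=\{8\}$, whereas $P_\Theta x_1=0$.

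In fact, every solution that is not a dual solution can be cut off at the first step.

**Theorem 3.5.** *Let $A:C\to H$ be $\alpha$-Lipschitz and let $p\in SOL(C,A)$. The following are equivalent.*

(i) *$p\in SOL_D(C,A)$.*

(ii) *Algorithm 1 is well defined and converges strongly to $p$ whenever $S,B,M$ and the parameters satisfy the standing assumptions and $p$ is a point of $\Theta$ nearest to $x_1\in C$.*

*Moreover, if $SOL_D(C,A)\ne\emptyset$, then $(\ast)$ holds for all admissible $S,B,M,x_1$ and parameters if and only if $SOL(C,A)=SOL_D(C,A)$.*

*Proof.* Theorem 3.1 shows that (i) implies (ii), and that equality of the two solution sets implies $(\ast)$.

For both converses, let $p\in SOL(C,A)\setminus SOL_D(C,A)$. Choose $x_1\in C$ with $\langle Ax_1,p-x_1\rangle>0$. Let $S$ be the constant mapping with value $p$, and let $B=0$ and $M=N_C$. Then $\Theta=\{p\}$ and $v_1=x_1$. Take $\rho_n=\rho\in(0,1/\alpha)$ and any admissible values of the other parameters. Since $P_C$ is nonexpansive,

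$$\|u_1-x_1\|\le\|z_1-x_1\|\le\rho\|Ax_1\|.$$

For small $\rho$, continuity gives $\langle Au_1,p-u_1\rangle>0$, that is, $p\notin H_1$. Every later iterate lies in the closed set $H_1$. So either some $K_n$ is empty and the algorithm breaks down, or the iterates stay a positive distance from $p=P_\Theta x_1$. ∎

Finally, we correct Corollaries 3.2 and 3.3 of [8], both of which are refuted by Example 3.4.

**Algorithm 2.** Run Algorithm 1 with $v_n=J_{s_n}x_n$.

**Corollary 3.6.** *Let $A,S,M$ satisfy the standing assumptions. Assume (A), (C) and $0<c\le s_n\le d<\infty$. If $\Theta_2=SOL(C,A)\cap F(S)\cap M^{-1}(0)$ meets $SOL_D(C,A)$, then Algorithm 2 converges strongly to a point of $\Theta_2$. If also $\Theta_2\subset SOL_D(C,A)$, the limit is $P_{\Theta_2}x_1$.*

*Proof.* Apply Theorem 3.1 with $B=0$ and $\beta=d$. ∎

**Algorithm 3.** Run Algorithm 1 with $v_n=x_n$.

**Corollary 3.7.** *Let $A,S$ satisfy the standing assumptions, and assume (A) and (C). If $\Theta_3=SOL(C,A)\cap F(S)$ meets $SOL_D(C,A)$, then Algorithm 3 converges strongly to a point of $\Theta_3$. If also $\Theta_3\subset SOL_D(C,A)$, the limit is $P_{\Theta_3}x_1$.*

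*Proof.* Apply Corollary 3.6 with $M=N_C$. ∎

## 4. Conclusions

The main theorem of [8] fails under its stated hypotheses. When some common solution is also a dual solution, one telescoping estimate and a Cauchy argument give strong convergence to a common solution, with no monotonicity assumption on $A$. Among Lipschitz mappings with a solvable dual problem, the original nearest-point assertion holds for all admissible data exactly when $SOL(C,A)=SOL_D(C,A)$. The proof of Theorem 3.1 covers this entire class.
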